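# Controllability of random networks: how far rearranging the inputs shortens the longest control chain

Claude

*Autonomous unpublished manuscript*

## Abstract

A network usually has many minimum sets of input nodes. Choosing well among them can shorten the longest control chain (LCC), the largest distance from the inputs to a node, at no cost. We determine how much can be gained in directed Erdős–Rényi networks with $N\to\infty$ nodes and fixed average degree $c$. The best and the worst minimum input sets both have an LCC of order $\ln N$, and we find the leading constants. For $c\le e$ the best constant is deterministic. For $c>e$ it takes two different values, each with probability tending to $1/2$, and for large $c$ one value is exactly half the other. We also find the exponential rate at which the fraction of additional inputs needed for an LCC of at most $\ell$ decays for large $\ell$. It follows that for large fixed $\ell$ this cost is not unimodal in $c$. The proofs combine Rado's theorem with an analysis of the matroid of unmatched nodes below and above rank $\sqrt N$.

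## 1 Introduction

Structural controllability reduces input selection for linear network dynamics to a question about matchings and accessibility [1, 2]. A smallest input set can, however, require a very large control energy. Chen et al. related this energy to the longest control chain (LCC), which suggests keeping every node close to an input [3].

Alizadeh, Pósfai and Ghasemi turned this suggestion into an optimization problem [4]. They defined the cost $C(\ell)$ as the fraction of nodes that must be added to the input budget to obtain an LCC of at most $\ell$. They proved that the constrained problem is NP-complete, bounded its optimum by matching and domination numbers, and measured the cost with a heuristic algorithm. In many real networks the measured cost was zero, so that moving the inputs was enough.

In this paper, we ask how short the LCC can be made by moving the inputs alone. Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and the largest LCC among all minimum input sets. Let $q_1$ be the largest and $q_2$ the smallest solution of $q=\exp(-ce^{-cq})$ in $[0,1]$, and set

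$$\alpha_0=c-\ln c,\qquad \alpha_1=\alpha_0-\ln q_1,\qquad \alpha_2=\alpha_0-\ln q_2. \tag{1}$$

For directed Erdős–Rényi (ER) networks with fixed average degree $c>0$, we prove that, in distribution,

$$\frac{\ell_{\max}}{\ln N}\to\frac1{\alpha_0},\qquad 
\frac{\ell_{\min}}{\ln N}\to
\begin{cases}
1/\alpha_1 & \text{with probability } 1/2,\\
1/\min\{\alpha_2,2\alpha_1\} & \text{with probability } 1/2.
\end{cases} \tag{2}$$

The two values for $\ell_{\min}$ coincide up to the core percolation threshold $c=e$ and differ above it. We also prove that $\alpha_1$ is the exponential decay rate of $C(\ell)$ when first $N$ and then $\ell$ tends to infinity.

The two cases in Eq. (2) correspond to the centralized and distributed control modes, which Jia et al. found by simulation and a cavity calculation [5]. Coja-Oghlan et al. proved the analogous two-point law for the frozen variables of a sparse random matrix over $\mathbb F_2$, and asked whether it extends to matchings [6]. The size of a maximum matching is known asymptotically [7, 8], and for $c\ne e$ it is described by leaf removal up to a bounded error [9]. These works count unmatched nodes or classify nodes one at a time. Our question requires knowing which nodes can be inputs *simultaneously* while also satisfying a distance constraint. This is the origin of the term $2\alpha_1$: the extra freedom of the distributed mode is used up after about $\sqrt N$ choices. To our knowledge, neither $\ell_{\min}$ nor the decay rate of $C(\ell)$ has been determined before.

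Section 2 defines the problem, and Sec. 3 bounds the cost in terms of a matroid. Section 4 analyzes this matroid in ER networks. Section 5 states and proves the main theorems, and Sec. 6 discusses their scope. The probabilistic lemmas are proved in the Supplementary Information.

## 2 Problem setup and background

Consider a directed network $\mathcal G$ on a set $V$ of $N$ nodes, with dynamics $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u$ and each signal attached to one node. By the structural controllability theorem [1, 2], driving $S\subseteq V$ controls the network for generic link weights exactly when two conditions hold:

1. $S$ is the set of unmatched nodes of some matching.
2. Every node can be reached from $S$.

We then call $S$ an *input set*. A *root component* is a strongly connected component that receives no link from outside, and condition 2 says that $S$ meets every root component. A *source*, meaning a node of in-degree zero, is a root component by itself.

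The LCC of $S$ is $\max_{w\in V}\min_{v\in S}d(v,w)$. Following Ref. [4], let $N_{\rm i}(\ell)$ be the least size of an input set with LCC at most $\ell$, and let

$$C(\ell)=\frac{N_{\rm i}(\ell)-N_{\rm i}(\infty)}{N}.$$

A *minimum input set* is one of size $N_{\rm i}(\infty)$. The cost is nonincreasing in $\ell$, and $\ell_{\min}$ is its first zero.

The bipartite representation $\mathcal B$ has an *out-node* $v^+\in V^+$ and an *in-node* $v^-\in V^-$ for every $v\in V$, and an edge $v^+w^-$ for every link $v\to w$. We identify $V^-$ with $V$. For a bipartite graph $H$, let $\nu(H)$ be the size of a maximum matching. Let $D^\pm(H)$ be the set of nodes of $V^\pm$ that are missed by at least one maximum matching. Write $N_{\rm M}=N-\nu(\mathcal B)$. We call $\mathcal G$ *centralized* if $|D^-(\mathcal B)|\le|D^+(\mathcal B)|$, and *distributed* otherwise.

In the ER model each of the $N^2$ ordered pairs is a link independently with probability $p=c/N$, where $c>0$ is fixed. "With high probability" (whp) means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability. Self-loops are allowed only for convenience. Forbidding them conditions on an event of probability tending to $e^{-c}$ and preserves the symmetry under link reversal, so the results of Sec. 5 hold in that model too.

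We use two known facts about the functions

$$g(q)=\exp(-ce^{-cq}),\qquad \Phi(q)=g(q)+(1+cq)e^{-cq}-1.$$

First, $q_1=q_2$ if and only if $c\le e$, and the maximizers of $\Phi$ on $[0,1]$ are exactly $q_1$ and $q_2$ [6, Proposition 2.3]. Second, by [8, Theorems 2 and 3],

$$N_{\rm M}/N=\max_{[0,1]}\Phi+o_P(1). \tag{3}$$

The decreasing map $q\mapsto e^{-cq}$ permutes the fixed points of $g$, so it exchanges $q_1$ and $q_2$. Hence $\alpha_1=\alpha_0+cq_2$ and $\alpha_2=\alpha_0+cq_1$.

We also use the Efron–Stein inequality in the following form. If changing any one of $N$ independent arguments changes a function by $O(1)$, then its variance is $O(N)$.

## 3 Input rearrangement problem

We first restate the two constraints.

- **Controllability constraint.** The sets of in-nodes missed by maximum matchings are the bases of a matroid, the dual of the transversal matroid of $\mathcal B$. Such matroids are a familiar tool in input selection [10]. The rank function is
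$$r(X)=|X|-\nu(\mathcal B)+\nu(\mathcal B-X). \tag{4}$$
A set $S$ satisfies condition 1 exactly when it has full rank, $r(S)=N_{\rm M}$. By Eq. (4), the closure $\operatorname{cl}(X)=\{v:r(X\cup\{v\})=r(X)\}$ equals $V\setminus D^-(\mathcal B-X)$.

- **LCC constraint.** The *ball* of $v$ is $U(v)=\{u:d(u,v)\le\ell\}$. The LCC of $S$ is at most $\ell$ exactly when $S$ meets every ball.

Let $\kappa$ be the number of root components that are not sources. Fix a minimum input set, and form $S_0$ by keeping one of its nodes in each of these $\kappa$ components. Consider the contracted matroid, with rank function $r'(X)=r(X\cup S_0)-r(S_0)$. Then

$$S_0\cup T\ \text{ is a minimum input set for every basis } T \text{ of the contracted matroid.} \tag{5}$$

Indeed, $S_0\cup T$ has full rank, so it contains all sources and is an input set. It is a smallest superset of $S_0$ of full rank, so it is no larger than the minimum input set we started from. In particular, $N_{\rm i}(\infty)\le N_{\rm M}+\kappa$.

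**Lemma 1.** *The following hold in every network.*

*(a) If a set $F$ contains $n$ disjoint balls, then $NC(\ell)\ge n-r(F)-\kappa$.*

*(b) Let $Z\subseteq V$, and let $\mathcal P$ be a family of node sets such that the ball of every $v\notin Z$ contains a root component or a member of $\mathcal P$. Let $d\geq0$ be an integer. If $r(\bigcup\mathcal J)\ge|\mathcal J|+\kappa$ for every subfamily $\mathcal J$ with more than $d$ members, then $NC(\ell)\le d+|Z|$.*

*Proof.* (a) An input set that meets all balls has at least $n$ nodes in $F$. It has full rank, so it also has at least $N_{\rm M}-r(F)$ nodes outside $F$.

(b) Every subfamily satisfies $r'(\bigcup\mathcal J)\ge|\mathcal J|-d$. The defect form of Rado's theorem [11] states that, under this condition, some independent set meets all but at most $d$ members of $\mathcal P$. Extend it to a basis and apply (5). Then add $Z$ and one node from each missed member. ∎

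## 4 Minimum input sets of random networks

Call a node *thin* if its in-degree is one, and let $\Lambda$ be the set of thin nodes. In an ER network $|\Lambda|/N=e^{-\alpha_0}+o_P(1)$. As with the diameter of a sparse random graph [12], large distances come from long unbranched paths. Lemma 1 therefore leads us to ask how many thin nodes a set of small rank can contain.

### 4.1 Control modes

In the next two lemmas, $H$ is a random bipartite graph with $(1+o(1))N$ nodes on each side and edge probability $p$, and $\Gamma$ denotes the set of neighbors. Both lemmas are proved in Sec. S1. The first rests on the idea that $o(\sqrt N)$ suitable changes to a random structure cannot be detected, which we take from Refs. [6, 13].

**Lemma 2.** *Let $X$ be a uniformly random set of $o(\sqrt N)$ nodes from one side of $H$. For each sign, $D^\pm(H-X)$ and $D^\pm(H)$ differ in $o(N)$ nodes in expectation.*

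**Lemma 3.** *Let $a=|D^-(H)|/N$ and $b=|D^+(H)|/N$. Up to errors $o_P(1)$,*

$$a=e^{-cb},\qquad b=e^{-ca},\qquad \frac{|\Lambda\setminus D^-(H)|}{N}=ce^{-c}b,\qquad \frac{|\Gamma(D^+(H))|}{N}\ge1-(1+cb)e^{-cb},$$

*where $\Lambda$ is the set of in-nodes of degree one in $H$.*

These lemmas give the bimodality described in Ref. [5]. The argument follows the outline used over $\mathbb F_2$ in Ref. [6].

**Proposition 4.** *For $H=\mathcal B$, up to errors $o_P(1)$, we have $(a,b)=(q_2,q_1)$ if the network is centralized and $(a,b)=(q_1,q_2)$ if it is distributed. The network is centralized with probability at least $1/2$. For $c>e$ this probability tends to $1/2$.*

*Proof.* The Dulmage–Mendelsohn decomposition gives $N_{\rm M}=|D^+|-|\Gamma(D^+)|$ [14]. By Lemma 3, $b=g(b)+o_P(1)$, and therefore $N_{\rm M}/N\le\Phi(b)+o_P(1)$. By Eq. (3), $b$ is within $o_P(1)$ of $q_1$ or $q_2$, and then $a$ is within $o_P(1)$ of the other. Reversing all links preserves the model and exchanges $a$ and $b$. For $c>e$, the tie $a=b$ has vanishing probability. ∎

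### 4.2 Sets of small rank

Define

$$\theta(t)=\max\{|F\cap\Lambda|/N:\ r(F)\le t\}.$$

The next proposition shows that $\theta$ depends on the control mode below rank $\sqrt N$, but not above it.

**Proposition 5.** *Let $t=t(N)$ be deterministic.*

*(a) If $t=o(\sqrt N)$, then $\theta(t)=e^{-\alpha_1}+o_P(1)$ in a centralized network and $\theta(t)=e^{-\alpha_2}+o_P(1)$ in a distributed network.*

*(b) If $t/\sqrt N\to\infty$ and $t=o(N)$, then $\theta(t)=e^{-\alpha_1}+o_P(1)$ in both modes.*

*Proof.* We start with a sampling inequality, a matroid version of the pinning argument used in Ref. [6]. Let $Y\subseteq V$ be determined by $\mathcal B$, and let $X$ be an independent uniformly random set of $s$ nodes. Then

$$\mathbb E\,r(X\cap Y)\ \ge\ \frac sN\,\mathbb E\,|Y\setminus\operatorname{cl}(X\cap Y)|. \tag{6}$$

To see this, draw $X$ one node at a time. The rank of $X\cap Y$ grows whenever the new node lies in $Y$ and outside the current closure. The nodes with this property have not been drawn yet, and they always include $Y\setminus\operatorname{cl}(X\cap Y)$ for the final $X$. Summing over the $s$ steps gives (6).

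Apply (6) to a set $Y=F$ that attains $\theta(t)$. This gives $\mathbb E|F\setminus\operatorname{cl}(X)|\le tN/s$. Hence, if $t/s\to0$,

$$\theta(t)\le|\Lambda\cap\operatorname{cl}(X)|/N+o_P(1). \tag{7}$$

(a) Choose $s=o(\sqrt N)$ with $t/s\to0$. By Lemma 2, the right side of (7) is $\theta(0)+o_P(1)$, while $\theta(t)\geq\theta(0)$ always holds. Lemma 3 gives $\theta(0)=|\Lambda\setminus D^-|/N=ce^{-c}b+o_P(1)$, and Proposition 4 identifies $b$.

(b) For the upper bound, choose $s=o(N)$ with $t/s\to0$ and apply Lemma 3 to $\mathcal B-X$. The value of $b$ for this graph satisfies $b=g(b)+o_P(1)$, so it is at most $q_1+o_P(1)$. By (7), $\theta(t)\le e^{-\alpha_1}+o_P(1)$.

For the lower bound, take $s=\lfloor t\rfloor$ and $R=r(X\cap\Lambda)$. Only nodes of $D^-$ contribute to the rank, so $R\le|X\cap\Lambda\cap D^-|$. In a centralized network this gives

$$R\le(e^{-\alpha_0}-e^{-\alpha_1}+o_P(1))\,s. \tag{8}$$

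By symmetry, the law of $R$ is unchanged if $X$ is fixed. Changing the neighborhood of one in-node then changes each term of Eq. (4) by at most one. Thus $\operatorname{Var}R=O(N)=o(s^2)$. Since (8) holds on an event of probability at least $1/2$, Chebyshev's inequality implies

$$\mathbb ER\le(e^{-\alpha_0}-e^{-\alpha_1}+o(1))\,s.$$

Now (6) with $Y=\Lambda$ shows that $\operatorname{cl}(X\cap\Lambda)$ contains at least $(e^{-\alpha_1}-o(1))N$ thin nodes in expectation. Its rank is at most $t$, so $\mathbb E\theta(t)\ge e^{-\alpha_1}-o(1)$. Together with the upper bound and $0\le\theta\le1$, this proves (b). ∎

### 4.3 Long unbranched paths

We may generate the network in two independent steps. First draw $\mathcal B$, and then draw a uniformly random bijection $\pi:V^+\to V^-$. An edge between $u\in V^+$ and $v\in V^-$ becomes the link $\pi(u)\to v$. The matroid, the thin nodes and the control mode depend only on $\mathcal B$. We can therefore condition on all of them and count paths using the randomness of $\pi$.

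Let $\ell=\ell(N)\to\infty$ with $\ell/\ln N\to\xi\in[0,\infty)$, and put

$$h=\lceil\ell^{7/8}\rceil,\qquad k=\lceil\ell^{1/4}\rceil,\qquad L=\ell-3h.$$

A *strand* of length $j$ is a sequence of distinct nodes $v_1,\dots,v_j$, none of them a source, with links $v_{i+1}\to v_i$. It is *admissible* if it has length $L$ and at most $k$ of its nodes are not thin. The following lemmas are proved in Secs. S2 and S3. In the first two, $\lambda\in(0,1)$ is a constant.

**Lemma 6.** *Let $Y\subseteq\Lambda$ be determined by $\mathcal B$, let $\varepsilon>0$, and suppose that $\xi\ln(1/\lambda)<1$. Whp, if $|Y|\ge\lambda N$, then $Y$ contains at least $N\lambda^\ell e^{-\varepsilon\ell}$ disjoint strands of length $\ell+2$.*

**Lemma 7.** *Condition on a graph $\mathcal B$ with at most $2cN$ edges. The following bounds are uniform in $\mathcal B$ and $t$.*

*(a) If $1\le t\le N/\ell^3$ and $\theta(3kt)\le\lambda$, then the probability that some $t$ disjoint admissible strands have a union of rank at most $2kt$ is at most $(N\lambda^\ell e^{o(\ell)}/t)^t$.*

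*(b) If $|\Lambda|\le\lambda N$, then the expected number of admissible strands is at most $N\lambda^\ell e^{o(\ell)}$.*

**Lemma 8.** *Whp $\kappa\le k$, and there are a set $Z$ and a family $\mathcal P$ of admissible strands with the following properties.*

*(a) $|Z|\le N\exp(-\ell^{17/16})$ and $|\mathcal P|\le N/\ell^3$.*

*(b) The ball of every $v\notin Z$ contains a root component or a member of $\mathcal P$.*

*(c) Every subfamily $\mathcal J\subseteq\mathcal P$ contains $\lceil|\mathcal J|/k\rceil$ disjoint strands.*

## 5 Results

### 5.1 Cost of the LCC constraint

**Theorem 1.** *Consider directed ER networks with fixed $c>0$. Let $\ell\to\infty$ with $\ell/\ln N\to\xi\in[0,\infty)$, and assume $\xi\ne1/(2\alpha_1)$ if $c>e$. Put $\alpha=\alpha_2$ if the network is distributed and $\xi>1/(2\alpha_1)$, and put $\alpha=\alpha_1$ otherwise. For every $\varepsilon>0$, whp*

$$e^{-(\alpha+\varepsilon)\ell}\le C(\ell)\le e^{-(\alpha-\varepsilon)\ell}\quad\text{if }\xi\alpha<1,\qquad\qquad C(\ell)=0\quad\text{if }\xi\alpha>1.$$

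*Proof.* We may take $\varepsilon$ as small as we wish, and it is enough to prove the bounds with a constant multiple of $\varepsilon$.

*Lower bound.* Suppose that $\xi\alpha<1$. If $\xi<1/(2\alpha_1)$, let $F$ attain $\theta(\sqrt N\ln N)$. Otherwise let $F=\operatorname{cl}(\emptyset)$. In both cases Proposition 5 shows that whp $F$ has at least $e^{-\alpha-\varepsilon}N$ thin nodes. By Lemma 6, applied for each relevant value of $\alpha$, the set $F\cap\Lambda$ contains

$$n\ge Ne^{-(\alpha+2\varepsilon)\ell}$$

disjoint strands of length $\ell+2$. The nodes of each strand are thin, so the strand contains the ball of its first node.

For some $\delta>0$, we have $n\ge N^{1/2+\delta}$ in the first case, and $n\ge N^\delta$ with $r(F)=0$ in the second. Also $\kappa\le k$ whp. Lemma 1(a) therefore gives $NC(\ell)\ge n/2$.

*Upper bound.* Whp $\mathcal B$ has at most $2cN$ edges. Call an integer $t\in[1,N/\ell^3]$ *bad* if some $t$ disjoint admissible strands have a union of rank at most $2kt$. Put $t_j=Ne^{-(\alpha_j-\varepsilon)\ell}$ for $j=1,2$.

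By Proposition 5(b), whp $\theta(3kN/\ell^3)\le e^{-\alpha_1+\varepsilon/2}$. By Lemma 7(a), the probability that some $t\ge t_1$ is bad is at most

$$o(1)+\sum_{t\ge1}\bigl(e^{-\varepsilon\ell/2+o(\ell)}\bigr)^t=o(1).$$

If $\xi>1/(2\alpha_1)$, then $3kt_1=o(\sqrt N)$. In a distributed network, Proposition 5(a) then gives $\theta(3kt_1)\le e^{-\alpha_2+\varepsilon/2}$ whp, and the same sum excludes bad values in $[t_2,t_1]$. Thus, in all cases, whp no $t\ge t_*=Ne^{-(\alpha-\varepsilon)\ell}$ is bad.

Take $Z$ and $\mathcal P$ from Lemma 8, and put $d=k\lfloor t_*\rfloor$. A subfamily $\mathcal J$ with more than $d$ members contains $t=\lceil|\mathcal J|/k\rceil>t_*$ disjoint strands. Hence

$$r\Bigl(\bigcup\mathcal J\Bigr)>2kt\ge|\mathcal J|+\kappa.$$

Lemma 1(b) gives

$$NC(\ell)\le k\lfloor t_*\rfloor+|Z|\le Ne^{-(\alpha-2\varepsilon)\ell}.$$

If $\xi\alpha>1$, then $t_*<1$ and $|Z|<1$ for large $N$, so the cost is exactly zero. ∎

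For $c>e$, the two modes have the same decay rate until the number of additional inputs has fallen to $N^{1/2+o(1)}$. Beyond that point, the cost in a distributed network drops by a power of $N$ or vanishes.

The measurements in Ref. [4] keep $\ell$ fixed. In this regime the rate does not depend on the mode.

**Corollary 2.** *For every $c>0$ and $\varepsilon>0$ there is $\ell_0$ such that, for each fixed $\ell\ge\ell_0$, directed ER networks satisfy whp*

$$e^{-(\alpha_1+\varepsilon)\ell}\le C(\ell)\le e^{-(\alpha_1-\varepsilon)\ell}.$$

*Proof.* For every sufficiently large fixed $\ell$, the bounds with $\varepsilon/2$ hold with probability at least $1/2$ for all large $N$. Otherwise a slowly growing sequence $\ell(N)$ would contradict Theorem 1 with $\xi=0$.

If the incoming links of one node $v$ are changed, adding $v$ to a previously feasible input set makes it feasible again. So $N_{\rm i}(\ell)$ and $N_{\rm i}(\infty)$ each change by at most one, and $\operatorname{Var}C(\ell)=O(1/N)$. Chebyshev's inequality completes the proof. ∎

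Corollary 2 shows that the cost is not a unimodal function of the average degree. Using $\alpha_1=c-\ln c+cq_2$, we obtain:

- At $c=1$, $\alpha_1<2$.
- At $c=e$, $q_2=1/e$ and $\alpha_1=e$.
- At $c=3$, $g(1/6)<1/6$, so $q_2<1/6$ and $\alpha_1<2.41$.

For every large fixed $\ell$, the cost at the core percolation threshold is therefore whp smaller than the cost at both $c=1$ and $c=3$, by a factor exponential in $\ell$.

### 5.2 Length of the LCC at zero cost

**Theorem 3.** *For directed ER networks with fixed $c>0$, up to errors $o_P(1)$,*

$$\frac{\ell_{\max}}{\ln N}=\frac1{\alpha_0},\qquad
\frac{\ell_{\min}}{\ln N}=\begin{cases}1/\alpha_1&\text{if the network is centralized,}\\ 1/\min\{\alpha_2,2\alpha_1\}&\text{if it is distributed.}\end{cases}$$

*For $c\le e$ the two values for $\ell_{\min}$ agree. For $c>e$ the second is strictly smaller, and each mode has probability tending to $1/2$.*

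*Proof.* Take $\ell=\lfloor\xi\ln N\rfloor$ with $\xi>0$. Apart from finitely many values of $\xi$, Theorem 1 decides whether $C(\ell)$ vanishes. In a centralized network it vanishes when $\xi>1/\alpha_1$. In a distributed network it vanishes when $\xi$ exceeds both $1/\alpha_2$ and $1/(2\alpha_1)$. Otherwise it is positive. Since $C$ is monotone, this gives $\ell_{\min}$, and Proposition 4 gives the probabilities.

Now let $\xi>1/\alpha_0$. By Lemma 7(b), whp there is no admissible strand. In Lemma 8, both $\mathcal P$ and $Z$ are then empty, so every ball contains a root component. Every input set therefore has LCC at most $\ell$.

Finally, let $\xi<1/\alpha_0$. Lemma 6 with $Y=\Lambda$ gives whp more than $k\geq|S_0|$ disjoint strands of $\ell+2$ thin nodes. One of them, $v_1,\dots,v_{\ell+2}$, avoids $S_0$. Its links match all nodes of $U(v_1)=\{v_1,\dots,v_{\ell+1}\}$. Hence $V\setminus U(v_1)$ has full rank and contains a basis of the contracted matroid. By (5), some minimum input set avoids $U(v_1)$, so $\ell_{\max}>\ell$. ∎

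For large $c$ we have $g(1/2)>1/2$, so $q_1>1/2$. This gives $q_2<e^{-c/2}$ and $1-q_1\le cq_2$. Consequently $\alpha_1-\alpha_0\to0$ and $\alpha_2-2\alpha_1=\ln c+o(1)$ as $c\to\infty$. For every sufficiently large $c$, the two limits for $\ell_{\min}/\ln N$ thus differ by exactly a factor of two. In half of these networks rearrangement gains almost nothing to leading order, while in the other half it roughly halves the LCC. For example, evaluating Eq. (2) at $c=4$ gives $0.383$ for the worst minimum input set, and either $0.367$ or $0.183$ for the best.

## 6 Conclusion

We determined, to leading order, the shortest and the longest LCC among the minimum input sets of a directed ER network, together with the decay rate of the cost of going further. Both the optimum and the cost are governed by how many nodes of in-degree one fit into a set of small rank. Above the core percolation threshold this number is random at ranks below $\sqrt N$. As a result, two large networks drawn from the same ensemble can benefit very differently from rearrangement.

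The results are asymptotic, and the relevant lengths grow only logarithmically, so they should not be read as numerical predictions for $\ell=1,2,3$. They concern the LCC and give no bound on the control energy itself. We also leave open the cost at the boundary values of $\xi$ in Theorem 1. A natural next step is to treat scale-free networks, where many strands can pass through one hub and Lemma 8(c) would have to be replaced.

# Supplementary Information

## S1 Proofs of Lemmas 2 and 3

We use three properties of a bipartite graph $H$ with an in-node $v$. They also hold with the two sides exchanged.

**(M1)** *$v\notin D^-(H)$ if and only if $v$ has a neighbor in $D^+(H-v)$.* Both statements say that $\nu(H)=\nu(H-v)+1$.

**(M2)** *$D^-(H-v)\subseteq D^-(H)$ and $D^+(H-v)\supseteq D^+(H)$.* The first inclusion is the monotonicity of matroid closure. For the second, let $M$ be a maximum matching that misses $u\in V^+$. If $\nu(H-v)<\nu(H)$, delete the edge at $v$ from $M$. Otherwise, let $M'$ be a maximum matching that misses $v$. By the Mendelsohn–Dulmage theorem [14], one matching covers all out-nodes covered by $M$ and all in-nodes covered by $M'$. It is maximum and misses both $u$ and $v$.

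**(M3)** *If $v$ has neighbors $u\in D^+(H-v)$ and $u'\in D^+(H-v-u)$, then $v\in\Gamma(D^+(H))$.* Some maximum matching of $H-v$ misses both $u$ and $u'$. Adding $vu'$ gives a maximum matching of $H$ that misses $u$.

*Proof of Lemma 2.* Say that $X$ consists of $t$ of the $n$ in-nodes. Obtain $H'$ from $H$ by deleting all edges at $X$. Let $\rho=(1-p)^{|V^+|}$, and let $I$ count the isolated in-nodes of a graph. The law of $H'$ has density

$$\frac{\binom It}{\binom nt\rho^t}=\prod_{j=0}^{t-1}\frac{I-j}{\rho(n-j)}$$

with respect to the law of $H$. Under the latter, $I$ is binomial with mean $\rho n$ and variance $O(N)$. Since $t=o(\sqrt N)$, the density tends to one in probability. The total variation distance between the two laws therefore tends to zero, and $\mathbb E|D^\pm(H')|=\mathbb E|D^\pm(H)|+o(N)$.

Now $D^+(H')=D^+(H-X)$ and $D^-(H')=D^-(H-X)\cup X$. By (M2), the sets $D^\pm(H-X)$ and $D^\pm(H)$ are nested. The expected size of their difference is thus the difference of their expected sizes, which is $o(N)$. ∎

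*Proof of Lemma 3.* Let $X$ be a uniformly random set of $\lceil N^{1/4}\rceil$ in-nodes, and let $D=D^+(H-X)$. For $v\in X$, (M2) gives $D^+(H)\subseteq D^+(H-v)\subseteq D$. Call $v$ *atypical* if it has

- a neighbor in $D\setminus D^+(H-v)$, or
- distinct neighbors $u,u'$ with $u'\in D^+(H-v)\setminus D^+(H-v-u)$.

Given $X$, the sets in these conditions depend only on $H-v$, so they are independent of the edges at $v$. By Lemma 2, the first set has expected size $o(N)$. By Lemma 2 applied to $H-v$ with one out-node deleted, the expected number of pairs of out-nodes that satisfy the second relation is $o(N^2)$. Hence $v$ is atypical with probability at most $p\cdot o(N)+p^2\cdot o(N^2)=o(1)$.

By (M1), a typical $v$ lies outside $D^-(H)$ exactly when it has a neighbor in $D$. By (M3), it lies in $\Gamma(D^+(H))$ if it has two neighbors in $D$.

Conditionally on $X$ and $H-X$, the nodes of $X$ have independent neighborhoods, and $|D|/N=b+o_P(1)$. By the law of large numbers, up to errors $o_P(1)$:

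- a fraction $e^{-cb}$ of $X$ has no neighbor in $D$;
- a fraction $ce^{-c}b$ has exactly one neighbor in total, and this neighbor lies in $D$;
- a fraction $1-(1+cb)e^{-cb}$ has at least two neighbors in $D$.

Since $X$ is a growing uniform sample, the densities of $D^-(H)$, $\Lambda\setminus D^-(H)$ and $\Gamma(D^+(H))$ in $X$ agree with their densities in $V^-$ up to $o_P(1)$. This proves three of the relations. Exchanging the sides gives $b=e^{-ca}+o_P(1)$. ∎

## S2 Counting strands

*Proof of Lemma 6.* By Markov's inequality, whp the squared degrees of the out-nodes sum to at most $\sqrt\ell\,N$. Condition on such a graph $\mathcal B$ with $|Y|\geq\lambda N$. By the Cauchy–Schwarz inequality, any $2N/\ell$ out-nodes are incident with $o(N)$ edges.

We reveal $\pi$ during $\lfloor N/\ell^2\rfloor$ trials. An in-node is *fresh* if it lies in $Y$ and neither it nor its unique neighbor has been used. A trial starts by using any fresh node $v_1$. Given $v_i$, it uses the neighbor $u_i$ of $v_i$ and reveals $v_{i+1}=\pi(u_i)$. The trial fails if $v_{i+1}$ is not fresh. In either case $v_{i+1}$ then counts as used. The trial succeeds if it reaches $v_{\ell+2}$ without failing. Successful trials give disjoint strands in $Y$.

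At most $2N/\ell$ nodes of each side are ever used, so at least $(\lambda-o(1))N$ nodes are fresh at all times. Each new value of $\pi$ is uniform on the in-nodes that have not yet appeared as values, and these include all fresh nodes. The number of successes therefore dominates a binomial variable with $\lfloor N/\ell^2\rfloor$ trials and success probability $(\lambda-o(1))^{\ell+1}$. Its mean is $N\lambda^\ell e^{-o(\ell)}$, which tends to infinity. Whp it exceeds half its mean. ∎

*Proof of Lemma 7.* (a) Consider an ordered list of $t$ such strands. Mark exactly $3kt$ of its $tL$ positions, including all nodes that are not thin and a basis of the union. Every unmarked node is then a thin node in the closure of the marked nodes.

Encode the list by recording one edge of $\mathcal B$ at each node $v_i$. For $i<L$, record the edge that gives the link $v_{i+1}\to v_i$. For $i=L$, record any incoming edge. There are at most $2cN$ choices at each marked position. Once these are made, there are at most $\theta(3kt)N\le\lambda N$ choices at each unmarked position.

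A given encoding is realized only if $\pi$ takes $t(L-1)$ prescribed distinct values at prescribed points. This has probability at most $(N-tL)^{-t(L-1)}$. Each family can be ordered in $t!$ ways, so the required probability is at most

$$\frac1{t!}\binom{tL}{3kt}\frac{(2cN)^{3kt}(\lambda N)^{(L-3k)t}}{(N-tL)^{t(L-1)}}
\le\left[\frac{eN}{t}\Bigl(\frac{2ecL}{3k}\Bigr)^{3k}\lambda^{L-3k}(1-\ell^{-2})^{-L}\right]^t.$$

Since $k\ln\ell=o(\ell)$ and $L=\ell-o(\ell)$, this is the stated bound.

(b) Use the same count with $t=1$. Choose the marks to include the nodes that are not thin, and allow every thin node at an unmarked position. ∎

## S3 Reducing balls to strands

*Proof of Lemma 8.* Put $m=kh\ge\ell^{9/8}$ and $\beta=1-(1-p)^N$, so that $\beta\to1-e^{-c}<1$.

*Backward exploration.* Explore the network backward from a node $v$ in breadth-first order. Processing a node reveals its in-neighbors. A *collision* occurs if one of them has already been discovered. The successive in-degrees $d_1,d_2,\dots$ are independent binomial variables, and we extend the sequence independently if the exploration stops. The probability that $j$ nodes are processed without meeting a source is at most $\beta^j$.

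Given the degrees, the in-neighbor sets are uniform. A collision in the first $j$ steps thus has conditional probability at most $(1+d_1+\dots+d_j)^2/N$. Hence

$$\mathbb P(\text{there are }j\text{ initial steps with no source and with a collision})=O(j^2\beta^j/N). \tag{S1}$$

The complete exploration from a node of a root component that is not a source meets no source and has a collision. Summing (S1) over $j$ and $v$ gives $\mathbb E\kappa=O(1)$, so $\kappa\le k$ whp.

Call $v$ *remote* if $U(v)$ contains no root component. Such a ball contains no source. It also has nodes at every distance $0,\dots,\ell$, since otherwise it would be closed under predecessors and would contain a root component. Thus $|U(v)|>\ell$. The expected number of remote nodes is at most $N\beta^\ell$, so whp there are at most $N/\ell^3$ of them. Summing (S1) over $j>\ell$ and over $v$ shows that whp no collision occurs while the ball of a remote node is processed. We assume both properties from now on.

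*Grouping the nodes.* For every node $u$ that is not a source, choose an in-neighbor $f(u)$ uniformly and independently. The values $f(u)$ are independent. Each is undefined with probability $1-\beta$ and is otherwise uniform on $V$. A *cluster* is a connected component of the undirected graph with edges $\{u,f(u)\}$.

We claim that the cluster of a given node has more than $m$ nodes with probability $e^{-\Omega(m)}$. Let $\delta=e^{-c}/3$. The forward orbit of the node under $f$ has more than $\delta m$ nodes with probability at most $\beta^{\lfloor\delta m\rfloor}$. The rest of the cluster consists of iterated preimages of this orbit. Reveal these preimages for one node at a time. In each of the first $m$ steps, every undiscovered node is found independently with probability at most $\beta/(N-m)$. The total found is therefore dominated by a binomial variable of mean $(1-3\delta+o(1))m$. If the orbit has at most $\delta m$ nodes, the cluster can exceed $m$ nodes only if this total is at least $(1-\delta)m$. Chernoff's bound proves the claim.

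Let $Z$ consist of the remote nodes whose ball or cluster has more than $m$ nodes. Then $\mathbb E|Z|\le Ne^{-\Omega(m)}$, and Markov's inequality gives the bound on $|Z|$ in (a).

*Choosing the strands.* Take a maximal family of disjoint sequences $(u,f(u),\dots,f^{h-1}(u))$, each consisting of $h$ distinct nodes. Call their last nodes *anchors*. A cluster with at most $m=kh$ nodes contains at most $k$ anchors.

Let $v\notin Z$ be remote, and let $n_j$ be the number of nodes at depth $j$ in its ball. There are no sources and no collisions, so $n_{j+1}-n_j$ is at least the number of nodes at depth $j$ that are not thin. In particular $n_j$ is nondecreasing, and $(h+1)n_{\ell-h}\le m$. It follows that fewer than $k$ nodes at depth less than $\ell-h$ fail to be thin.

The nodes $v,f(v),\dots,f^\ell(v)$ lie at successive depths. By maximality, the first $h$ of them meet a chosen sequence. Hence $w=f^j(v)$ is an anchor for some $j\le2h-2$. The strand

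$$(w,f(w),\dots,f^{L-1}(w))$$

lies in $U(v)$ at depth less than $\ell-h$, so it is admissible.

Let $\mathcal P$ be the set of distinct strands obtained by making one such choice for each remote $v\notin Z$. Then (b) holds, and $|\mathcal P|$ is at most the number of remote nodes, which completes (a). Each strand lies in one cluster and is determined by its anchor. Every cluster therefore contains at most $k$ members of $\mathcal P$. Taking one member of $\mathcal J$ from each cluster that $\mathcal J$ meets proves (c). ∎

# References

1. C.-T. Lin. Structural controllability. *IEEE Trans. Autom. Control* **19**, 201–208 (1974).
2. Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási. Controllability of complex networks. *Nature* **473**, 167–173 (2011).
3. Y.-Z. Chen, L.-Z. Wang, W.-X. Wang and Y.-C. Lai. Energy scaling and reduction in controlling complex networks. *R. Soc. Open Sci.* **3**, 160064 (2016).
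4. S. Alizadeh, M. Pósfai and A. Ghasemi. Controllability of complex networks: input node placement restricting the longest control chain. arXiv:2212.04718 (2022).
5. T. Jia, Y.-Y. Liu, E. Csóka, M. Pósfai, J.-J. Slotine and A.-L. Barabási. Emergence of bimodality in controlling complex networks. *Nat. Commun.* **4**, 2002 (2013).
6. A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee and J. B. Ravelomanana. The sparse parity matrix. arXiv:2107.06123 (2021).
7. R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. *Proc. 22nd FOCS*, 364–375 (1981).
8. C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. *Probab. Theory Relat. Fields* **157**, 183–208 (2013). arXiv:1102.0712.
9. M. Glasgow, M. Kwan, A. Sah and M. Sawhney. The exact rank of sparse random graphs. arXiv:2303.05435 (2023).
10. A. Clark, B. Alomair, L. Bushnell and R. Poovendran. Input selection for performance and controllability of structured linear descriptor systems. *SIAM J. Control Optim.* **55**, 457–485 (2017).
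11. R. Rado. A theorem on independence relations. *Q. J. Math.* **13**, 83–89 (1942). For the defect form, see H. Perfect, Independence spaces and combinatorial problems, *Proc. London Math. Soc.* **19**, 17–30 (1969).
12. O. Riordan and N. Wormald. The diameter of sparse random graphs. *Combin. Probab. Comput.* **19**, 835–926 (2010).
13. D. B. Wilson. On the critical exponents of random $k$-SAT. *Random Struct. Algorithms* **21**, 182–195 (2002).
14. L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland (1986).
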